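\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TGV}{\mathrm{TGV}}
\newcommand{\ICTV}{\mathrm{ICTV}}
\newcommand{\df}{\mathrm{d}f_0}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[A noise threshold for the total variation cost]{A sharp noise threshold for bilevel parameter learning with the total variation cost}
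\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study bilevel learning of the weights in $\TV$, $\TGV^2$ and $\ICTV$ denoising with the Huberised total variation cost of De los Reyes, Sch\"onlieb and Valkonen. The models are discretised by forward differences on a periodic $n\times n$ grid, and the pixels carry independent Gaussian noise of standard deviation $\sigma_n\le1$. We identify a threshold for piecewise constant images whose edges avoid three lattice directions almost everywhere, such as a disc. If $\sigma_n(\log n)^{3/4}\to\infty$, in particular at any fixed noise level, the optimal reconstructions become flat as $n\to\infty$, with or without Huber and elliptic smoothing of the denoiser. If $\sigma_n(\log n)^{3/4}\to0$, the optimal unsmoothed reconstructions converge to the ground truth in total variation. For the unsmoothed models we also show that all three directions are true exceptions, and that costs measuring $s<1$ derivatives in $L^1$ are consistent for every bounded image of bounded variation.
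\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask whether regularisation parameters learned with a total variation cost recover the training image as its resolution increases. We show that, for the forward-difference discretisation and above a precise noise level, they can erase it instead.

Bilevel learning starts from a clean image $f_0$ and a noisy version $f$, and selects the weights of a variational denoiser by solving
\begin{equation}\label{eq:intro}
\min_{\alpha,\beta\ge0}F(u_{\alpha,\beta})\quad\text{subject to}\quad
u_{\alpha,\beta}=\operatorname*{arg\,min}_u\ \tfrac12\|u-f\|_{L^2}^2+R_{\alpha,\beta}(u).
\end{equation}
Here $F$ measures the distance to $f_0$. The approach was developed for imaging in \cite{DS,KP}, among others. De los Reyes, Sch\"onlieb and Valkonen \cite{DSV} applied it to three regularisers: total variation ($\TV$) \cite{ROF}, infimal-convolution total variation ($\ICTV$) \cite{CL}, and second-order total generalised variation ($\TGV^2$) \cite{BKP}. They smooth the denoiser by a Huber parameter $\gamma$ and an $H^1$ term of weight $\mu$. As an alternative to the squared $L^2$ distance, they propose to take for $F$ the Huberised total variation of $u-f_0$. They recommend this cost because it gave better structural similarity scores in many of their experiments, and they work in function space with the aim of resolution independence.

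The theory of this cost has so far concerned existence, optimality conditions and positivity of the optimal weights \cite{DSV,DSV2}; see \cite{EGS} for later work on positivity. We know of no result on whether the learned reconstructions approach $f_0$. A simple observation gives reason for doubt. If $\mu>0$, the reconstruction belongs to $H^1$, so its gradient cannot cancel any part of a jump of $f_0$. For piecewise constant $f_0$, the cost in function space is then a constant plus the Huberised total variation of $u$. This could be dismissed as an artefact of the smoothing, since the computations in \cite{DSV} use $\mu=10^{-10}$, and $\sqrt\mu$ is far below their pixel size. We prove that the discrete problem has the same defect even when $\mu=0$.

We use isotropic forward differences on a periodic $n\times n$ grid, a ground truth $f_0\in BV$ with values in $[0,1]$, and independent Gaussian pixel noise of standard deviation $\sigma_n\in(0,1]$. An edge is called \emph{oblique} where its normal is not parallel to $(1,0)$, $(0,1)$ or $(1,1)$. The following statements hold for all three regularisers, with probability tending to one as $n\to\infty$.
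\begin{enumerate}
\item Let $\sigma_n(\log n)^{3/4}\to\infty$. On reconstructions of bounded total variation, the cost agrees asymptotically, up to an additive constant, with the cost obtained by deleting all oblique edges from the gradient of $f_0$. This is uniform in $\alpha,\beta\ge0$, $\gamma\in[1,\infty]$ and $\mu\in[0,1]$ (Theorem \ref{thm:blind}).
\item Under the same assumption, if $f_0$ is piecewise constant with almost all edges oblique, the total variation of the learned reconstruction tends to zero. For a polygon with oblique sides, and without smoothing in the denoiser or the cost, every optimal reconstruction is exactly constant (Theorem \ref{thm:flat}).
\item If $\sigma_n(\log n)^{3/4}\to0$ and $f_0$ is piecewise constant, the learned unsmoothed reconstruction converges to the ground truth in total variation (Theorem \ref{thm:low}).
\item For the unsmoothed models, learning succeeds at every noise level $\sigma_n\le1$ for a stripe in any of the three excluded directions, with $n$ even (Theorem \ref{thm:stripe}). It succeeds for every $f_0$ if the cost measures only $s<1$ derivatives (Theorem \ref{thm:weak}).
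\end{enumerate}
Thus the proposal of \cite{DSV} to strengthen the cost from $L^2$ towards a derivative can be carried up to, but not including, one full derivative.

The proof rests on a gap between two sizes of the noise. Its largest pixel value is of order $\sigma_n(\log n)^{1/2}$, whereas its norm dual to the total variation is of order $\sigma_n(\log n)^{3/4}$. The second fact is a theorem on lattice animals, which we take from Ding and Wirth \cite{DW}. They trace it to the matching theory of Leighton and Shor \cite{LS} and Talagrand \cite{Tal}. Above the threshold, weights large enough to remove the noise are therefore much larger than the amplitude of the data. We show that such weights spread every oblique edge over an unbounded number of pixels. The cost then charges separately for the true edge and for the reconstructed one, and it is cheaper to reconstruct no edge.

That forward differences blur some edges is well known, and has motivated other discretisations \cite{CLL,Con,HB}. The closest rigorous result we know is due to Caillaud and Chambolle \cite{CC}, who prove an energy error of order $h^{2/3}$, for mesh size $h$, in $\TV$ denoising of one noise-free diagonal edge. We do not obtain a rate. However, we need the blurring for all oblique directions, for curved edges and noisy data, and for the second-order regularisers. The new tool for this is the test field of Lemma \ref{lem:field}.

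\medskip
\noindent{\bf Outline of the paper.} Section \ref{sec:problem} sets up the discrete problem and collects estimates on the noise. Section \ref{sec:edges} shows that reconstructions carry almost none of their variation near an oblique edge. The consequences for learning are drawn in Section \ref{sec:learning}. Section \ref{sec:sharp} shows that the noise level, the set of directions and the order of the cost are sharp.

\section{Problem statement and noise estimates}\label{sec:problem}

We first write the learning problem of \cite{DSV} in pixel units. We then describe how edges and noise appear on the grid.

\subsection{Formal statement}
Let $\T=\R^2/\Z^2$ and $\Omega_n=(\Z/n\Z)^2$. For a scalar, vector or matrix field $v$ on $\Omega_n$, put
\[
D_iv(x)=v(x+e_i)-v(x),\qquad D_i^-v(x)=v(x)-v(x-e_i),\qquad i=1,2.
\]
We write $D=(D_1,D_2)$, $D^-=(D_1^-,D_2^-)$, and $D^2v$ for the array of all $D_iD_kv$. The adjoint of $D_i$ is $D_i^*=-D_i^-$. Pointwise norms $|\cdot|$ are Euclidean. The norms $\|\cdot\|_p$ and the product $\ip\cdot\cdot$ are unnormalised sums over pixels, and $\bar v$ is the mean of $v$. The discrete total variation is $\TV_n(u)=\|Du\|_1/n$.

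Fix $f_0\in BV(\T)$ with $0\le f_0\le1$, and let $g(x)$ be its average over the cell $(x+[0,1)^2)/n$. The data are
\[
f=g+\sigma\xi,\qquad \sigma=\sigma_n\in(0,1],
\]
where the $\xi(x)$ are independent standard Gaussians. We abbreviate $\Lambda=(\log n)^{3/4}$.

The Huber function is $|z|_\gamma=\gamma|z|^2/2$ for $|z|<1/\gamma$, and $|z|_\gamma=|z|-1/(2\gamma)$ otherwise. It is convex and $1$-Lipschitz, and $0\le|z|-|z|_\gamma\le1/(2\gamma)$. For $\gamma\in[1,\infty]$ and $\mu\in[0,1]$, set $\gamma_k=\gamma n^k$ and $\mu_k=\mu n^{2k}$. The denoising functional is
\begin{multline}\label{eq:J}
J(u,w)=\tfrac12\|u-f\|_2^2+\alpha\sum|Du-w|_{\gamma_1}+\beta\sum|Aw|_{\gamma_2}\\
+\tfrac12\bigl(\mu\|u\|_2^2+\mu_1\|Du\|_2^2+\mu_1\|w\|_2^2+\mu_2\|Dw\|_2^2\bigr).
\end{multline}
It is minimised over $u:\Omega_n\to\R$ and $w\in W$, where
\begin{itemize}
\item for $\TV$, $W=\{0\}$;
\item for $\TGV^2$, $W$ consists of all vector fields and $A=E$, with $E_{ik}w=\frac12(D_i^-w_k+D_k^-w_i)$;
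\item for $\ICTV$, $W=\{Dv: v:\Omega_n\to\R\}$ and $A=D^-$.
\end{itemize}
This is $n^2$ times the finite-difference version of the functional in \cite[Section 2.1]{DSV} on the unit torus, with weights $\alpha/n$ and $\beta/n^2$. A minimiser exists for all $\alpha,\beta\ge0$, and its first component $u=u_{\alpha,\beta}$ is unique. We call $u$ a \emph{reconstruction}. The model is \emph{unsmoothed} if $\gamma=\infty$ and $\mu=0$.

For $\eta\in[1,\infty]$, the total variation cost is
\[
F(u)=H(Du-Dg),\qquad H(z)=\frac1n\sum|z|_{\eta n}=\frac1{n^2}\sum|nz|_\eta .
\]
The choice in \cite{DSV} is $\eta=\gamma$. For $t\ge0$ we have $t\le|t|_\eta+\sqrt{2|t|_\eta}$, so Jensen's inequality gives
\begin{equation}\label{eq:H}
H(z)\le \|z\|_1/n\le H(z)+\sqrt{2H(z)}.
\end{equation}

\begin{definition}
Fix tolerances $\delta_n\ge0$ with $\delta_n\to0$. For a given regulariser and given $\gamma,\mu,\eta$, a reconstruction $u$ is \emph{learned} if $F(u)\le\inf_{\alpha,\beta\ge0}F(u_{\alpha,\beta})+\delta_n$.
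\end{definition}

We shall use two elementary facts. First, $Dv$ has mean zero, so every constant vector $c$ satisfies
\begin{equation}\label{eq:const}
n^2|c|\le\|Dv-c\|_1,\qquad \|Dv\|_1\le2\|Dv-c\|_1.
\end{equation}
The same holds for the component of $Dv$ in any fixed direction. Second, the identity $D_i^-D_k^-w_l=D_i^-E_{kl}w+D_k^-E_{il}w-D_l^-E_{ik}w$ and the bound $|Ew|\le|D^-w|$ give
\begin{equation}\label{eq:SV}
\|D^2w\|_1\le C\|Aw\|_1
\end{equation}
with an absolute constant. They determine the behaviour for large weights; compare \cite{PV} for the continuous setting.

\begin{lemma}\label{lem:large}
We have $\inf_{\alpha,\beta}F(u_{\alpha,\beta})\le F(0)$. There is a constant $C_n$ such that, for $\beta\ge C_n\alpha$, the unsmoothed reconstruction minimises $\frac12\|u-f\|_2^2+\alpha\cR(u)$, where
\[
\cR(u)=\min\{\|Du-c\|_1: c\in W\text{ constant}\}.
\]
If $\alpha$ is also sufficiently large, this reconstruction is constant.
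\end{lemma}

\begin{proof}
By \eqref{eq:SV} and periodicity, $A$ vanishes only on constants. Hence $\|w-\bar w\|_1\le C_n\|Aw\|_1$ for some $C_n$. As $\alpha,\beta\to\infty$, the bound $J(u,w)\le J(0,0)$ forces $Du-w\to0$ and $Aw\to0$. Then $Du\to0$ by \eqref{eq:const}, which proves the first claim. In the unsmoothed model with $\beta\ge C_n\alpha$, replacing $w$ by $\bar w\in W$ does not increase $J$. This proves the second claim. The last follows because $\cR$ is a norm on the finite-dimensional space of images with mean zero.
\end{proof}

\subsection{Edges}
An \emph{oblique arc} is the image in $\T$ of a graph $\{(y,G(y)):y\in I\}$, where $I$ is a compact interval of length less than $1/2$, the function $G$ is $C^1$ near $I$, and $G'\notin\{0,-1\}$ on $I$. For $\Gamma\subset\T$, let $N_r(\Gamma)$ be the set of pixels within distance $r$ of $n\Gamma$. If $\Gamma$ is a finite union of compact $C^1$ arcs, then $\#N_r(\Gamma)=O(n)$.

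Write the distributional gradient of $f_0$ as
\[
\df=\omega+\omega',
\]
where $\omega$ is the restriction of $\df$ to the jump points whose normal is not parallel to $(1,0)$, $(0,1)$ or $(1,1)$. We recall from \cite[Chapter 3]{AFP} that the jump set is covered, up to an $\mathcal H^1$-null set, by countably many $C^1$ curves. On any $C^1$ curve, $|\df|$ is carried by jump points at which the jump normal is normal to the curve. Consequently $\omega$ is carried by countably many oblique arcs, and $|\omega'|(\Gamma)=0$ for every oblique arc $\Gamma$.

We call $f_0$ a \emph{cartoon} if $\df$ is carried by the jump set, and an \emph{oblique cartoon} if $\omega'=0$. The indicator of a disc is an oblique cartoon.

Let $K_1(y)=(1-|y_1-1|)_+\one_{[0,1)}(y_2)$ and $K_2(y)=K_1(y_2,y_1)$. For an $\R^2$-valued measure $\pi$ on $\T$, define
\[
(\Pi\pi)_i(x)=n\int K_i(ny-x)\,d\pi_i(y),
\]
with $ny-x$ read modulo $n$. Integration by parts gives $Dg=\Pi(\df)$. The value $\Pi\pi(x)$ depends only on $\pi$ within distance $3/n$ of $x/n$. Since the integer translates of $K_i\ge0$ sum to one,
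\begin{equation}\label{eq:Pi}
\|\Pi\pi\|_1\le2n|\pi|(\T).
\end{equation}
In particular, $\|Dg\|_1=O(n)$.

\subsection{The noise}
For finite $V\subset\Z^2$, let $\per V$ be the number of lattice edges leaving $V$, and let $\xi(V)=\sum_{x\in V}\xi(x)$. Recall that $\per V\ge4\sqrt{\#V}$. We use the following result.

\begin{theorem}[{\cite[Theorem 1.6]{DW}}]\label{thm:DW}
Let $\xi$ be a field of independent standard Gaussians on $\Z^2$. Let $X_N$ be the maximum of $\xi(V)/\per V$ over connected sets $V\subset\{-N,\dots,N\}^2$ containing the origin. There is a constant $C$ such that, for all $N\ge3$,
\[
C^{-1}(\log N)^{3/4}\le\mathbb E X_N\le C(\log N)^{3/4}.
\]
\end{theorem}

\begin{lemma}\label{lem:noise}
There are constants $c,C>0$ and events $\cG_n$, with $\mathbb P(\cG_n)\to1$, on which the following hold.
\begin{enumerate}
\item[(i)] $\|\xi\|_\infty\le3\sqrt{\log n}$ and $n^2\bar\xi^2\le\log n$.
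\item[(ii)] $|\ip\xi{v-\bar v}|\le C\Lambda\|Dv\|_1$ for all $v$.
\item[(iii)] There are a function $\varphi$ with $\|\varphi\|_\infty\le1$ and a number $Z\ge cn^{3/2}$ such that
\[
\ip\xi\varphi\ge c\Lambda Z,\qquad \|D\varphi\|_1\le2Z,\qquad |\ip v\varphi|\le Cn^{1/4}\|Dv\|_1\quad\text{for all }v.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Gaussian tail bound. Identify $\Omega_n$ with $\{0,\dots,n-1\}^2$ and extend $\xi$ independently to $\Z^2$. Each ratio $\xi(V)/\per V$ has variance at most $1/16$. Gaussian concentration therefore gives
\begin{equation}\label{eq:conc}
\mathbb P\bigl(|X_N-\mathbb EX_N|>\sqrt{\log n}\bigr)\le2n^{-8}.
\end{equation}

For (ii), apply Theorem \ref{thm:DW} and \eqref{eq:conc} to $\pm\xi$, with $N=n$ and with every pixel as origin. With probability tending to one, $|\xi(V)|\le C\Lambda\per V$ for all connected $V\subset\Omega_n$. Summing over components extends this to all $V$. Now extend $v-\bar v$ by zero to $\Z^2$. By the coarea formula, $|\ip\xi{v-\bar v}|$ is at most $C\Lambda$ times the sum of the absolute differences of this extension across lattice edges. The interior edges contribute at most $2\|Dv\|_1$. Each of the four sides contributes at most $\|v-\bar v\|_1/n+\|Dv\|_1$, which is at most $3\|Dv\|_1$ by Poincar\'e's inequality.

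For (iii), choose at least $cn^{3/2}$ disjoint boxes $B\subset\Omega_n$ of side $L=2\lfloor n^{1/4}\rfloor+1$. With probability tending to one, every box satisfies $|\xi(B)|\le3L\sqrt{\log n}$ and contains a nonempty set $V_B$ with $\xi(V_B)\ge2c\Lambda\per V_B$. Put
\[
\varphi=\sum_B\Bigl(\one_{V_B}-\frac{\#V_B}{L^2}\one_B\Bigr),\qquad Z=\sum_B\per V_B.
\]
Since $\#V_B/L^2\le\per V_B/(4L)$, we obtain $\|D\varphi\|_1\le2Z$ and $\ip\xi\varphi\ge(2c\Lambda-\sqrt{\log n})Z$. The latter is at least $c\Lambda Z$ for large $n$. Finally, $\varphi$ has sum zero on each box, so the last estimate is Poincar\'e's inequality on the boxes.
\end{proof}

From now on the arguments are deterministic. All $o$ and $O$ estimates refer to $n\to\infty$. They are uniform over the noise realisations in $\cG_n$, the three regularisers, and the values of $\alpha,\beta,\gamma,\mu,\eta$ allowed in the statement.

\section{Reconstructions near oblique edges}\label{sec:edges}

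In this section we show that a reconstruction cannot concentrate its gradient within a bounded number of pixels of an oblique arc. Put
\[
M=1+3\sigma\sqrt{\log n},\qquad
S=\begin{cases}\|Du\|_1&\text{in the unsmoothed model},\\ \|Du\|_1+n&\text{otherwise}.\end{cases}
\]
On $\cG_n$ we have $\|f\|_\infty\le M$.

\subsection{The optimality system}
Let $(u,w)$ minimise $J$, and set $z=Du-w$ and $\rho=\max\{|z|,1/\gamma_1\}$. There are pointwise subgradients $\theta$ of $|\cdot|_{\gamma_1}$ at $z$, and $\vartheta$ of $|\cdot|_{\gamma_2}$ at $Aw$, such that
\begin{multline}\label{eq:opt}
\ip{u-f}\phi+\alpha\ip\theta{D\phi-\psi}+\beta\ip\vartheta{A\psi}\\
+\mu\ip u\phi+\mu_1\ip{Du}{D\phi}+\mu_1\ip w\psi+\mu_2\ip{Dw}{D\psi}=0
\end{multline}
for all $\phi$ and all $\psi\in W$. We have $|\theta|,|\vartheta|\le1$ and $z=\rho\theta$. Moreover, $|\theta|=1$ wherever $\rho>1/\gamma_1$.

\begin{lemma}\label{lem:apriori}
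On $\cG_n$,
\begin{equation}\label{eq:shift}
\frac\alpha2\sum\rho|D^-\theta|^2+\mu_1\|D^2u\|_2^2+\mu_2\|D^2w\|_2^2\le3MS.
\end{equation}
If $\alpha>0$, then $\|z\|_1\le S$ and $\|w\|_1\le2S$. If also $\beta>0$, then every integer $1\le R\le n$ satisfies
\begin{equation}\label{eq:Aw}
\|Aw\|_1\le\Bigl(\frac8R+\frac{2RM}\beta+\frac1n\Bigr)S.
\end{equation}
\end{lemma}

\begin{proof}
The space $W$ is translation invariant, so we may test \eqref{eq:opt} with $(D_i^*D_iu,D_i^*D_iw)$. Since $\ip{D_i\vartheta}{D_iAw}\ge0$ by monotonicity,
\[
\alpha\ip{D_i\theta}{D_iz}+\mu_1\|D_iDu\|_2^2+\mu_2\|D_iDw\|_2^2\le\ip{D_if}{D_iu}\le2M\|D_iu\|_1.
\]
For the values $(\rho,\theta)$ and $(\rho',\theta')$ at two pixels,
\[
(\theta'-\theta)\cdot(\rho'\theta'-\rho\theta)=\tfrac12(\rho+\rho')|\theta'-\theta|^2+\tfrac12(\rho'-\rho)(|\theta'|^2-|\theta|^2).
\]
The last term is nonnegative, because $\rho'>\rho$ implies $|\theta'|=1$, and symmetrically. Summing over $i$ gives \eqref{eq:shift}.

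If $\alpha>0$, then $J(u,w)\le J(u,0)$ yields $\sum|z|_{\gamma_1}\le\|Du\|_1$. Hence $\|z\|_1\le\|Du\|_1+n/(2\gamma)\le S$, and $\|w\|_1\le2S$.

Let $P$ average over the shifts in $\{0,\dots,R-1\}^2$. The functional $J(u,w)+\ip fu-\beta\sum|Aw|_{\gamma_2}$ is convex and translation invariant, so it does not increase under $P$. Together with $J(u,w)\le J(Pu,Pw)$, this gives
\[
\beta\sum|Aw|_{\gamma_2}\le\beta\|APw\|_1+\ip f{u-Pu}.
\]
Now use $\|APw\|_1\le\|D^-Pw\|_1\le4\|w\|_1/R$ and $\|u-Pu\|_1\le2R\|Du\|_1$. Removing the Huber function costs at most $1/(2\gamma)\le S/n$. This proves \eqref{eq:Aw}.
\end{proof}

The next lemma will control $w$ near an arc.

\begin{lemma}\label{lem:slow}
Let $\Gamma$ be an oblique arc and $r>0$. Suppose that $\|v\|_1\le2S$, and that either $\|D^2v\|_1=o(S)$, or $\|D^2v\|_2^2=o(S)$ and $S\ge n$. Then $\sum_{N_r(\Gamma)}|v|=o(S)$.
\end{lemma}

\begin{proof}
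Fix $R$. For $1\le k\le R$,
\[
v(x)=2v(x+ke_2)-v(x+2ke_2)+\sum_{a,b=0}^{k-1}D_2D_2v(x+(a+b)e_2).
\]
Average over $k$ and sum over $x\in N_r(\Gamma)$. Each column of pixels meets $N_r(\Gamma)$ in a bounded number of points. Thus, for $n>2R$,
\[
\sum_{N_r(\Gamma)}|v|\le\frac CR\|v\|_1+R^2\sum_{N_{r+2R}(\Gamma)}|D^2v|,
\]
where $C$ depends only on $\Gamma$ and $r$. The last sum is $o(S)$ under either hypothesis. For the second one, use the Cauchy--Schwarz inequality and $\#N_{r+2R}(\Gamma)=O(n)$. Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{A test field}
In the continuum, the tangential strain of a bounded vector field has a bounded integral along a straight line. It therefore cannot stay positive along a long segment. On the grid it can, provided the line is oblique.

\begin{lemma}\label{lem:field}
Let $\Gamma$ be an oblique arc and $r,\varepsilon>0$. There are an oblique arc $\Gamma'$ and constants $r',C'$ with the following property. For all large $n$ there is a field $\Psi:\Omega_n\to\R^2$, supported in $N_{r'}(\Gamma')$, with $\|\Psi\|_\infty\le C'$ and
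\begin{equation}\label{eq:field}
\sum_{i,k}v_iv_kD_i^-\Psi_k(x)\ge\bigl(\one_{N_r(\Gamma)}(x)-\varepsilon\bigr)|v|^2
\qquad\text{for all }x\in\Omega_n,\ v\in\R^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the graph of $G$ over $I$. Extend it to an oblique arc $\Gamma'$ over an interval $I'$ that contains $I$ in its interior. The slopes $p\in G'(I')$ form a compact set avoiding $0$ and $-1$. Put $p_0=1+\max_{I'}|G'|$ and $r_1=rp_0$. We use the coordinate $t(x)=x_2-nG(x_1/n)$, for which
\[
t(x-e_2)=t(x)-1,\qquad t(x-e_1)=t(x)+G'(x_1/n)+o(1).
\]

\emph{Step 1: a fixed slope $p$.} On functions of $t$, the backward differences become
\[
d_1\psi(t)=\psi(t)-\psi(t+p),\qquad d_2\psi(t)=\psi(t)-\psi(t-1).
\]
The tangential difference $\cL=d_1+pd_2$ equals $-p(1+p)$ times the second divided difference at the three distinct nodes $t-1,t,t+p$. Hence, for smooth $\psi$,
\begin{equation}\label{eq:L}
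\cL\psi(t)=-\tfrac12p(1+p)\psi''(s)\qquad\text{for some }s\text{ with }|s-t|\le p_0.
\end{equation}
Write $v=(a,pa+b)$, and seek a profile $\Psi^p=(X-pY,Y)$. Then
\begin{equation}\label{eq:Q}
Q:=\sum_{i,k}v_iv_kd_i\Psi^p_k=a^2\cL X+ab(\cL Y+d_2X)+b^2d_2Y.
\end{equation}

Fix $\delta>0$. Choose an even function in $C_c^\infty(\R)$ that has integral zero, is at least $1$ on $[-r_1-p_0,r_1+p_0]$, and is at least $-\delta$ everywhere. Its first moment also vanishes, so it equals $X_0''$ for some $X_0\in C_c^\infty(\R)$. Put $X=-2X_0/(p(1+p))$. By \eqref{eq:L},
\[
\cL X\ge\one_{\{|t|\le r_1\}}-\delta.
\]
There are $r_2\ge r_1$ and $C_0$, independent of $p$, such that $|d_2X|\le C_0\one_{\{|t|\le r_2\}}$.

Next put $\lambda=1+C_0^2/(4\delta)$. Choose $Y_0\in C_c^\infty(\R)$ with $Y_0(t)=\lambda t$ on $[-1,1]$ and $Y_0'\ge-\delta$ everywhere. Set $Y(t)=\ell Y_0(t/\ell)$. For $\ell$ large, independently of $p$,
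\[
|\cL Y|\le\delta,\qquad d_2Y\ge-\delta,\qquad d_2Y=\lambda\ \text{ on }\{|t|\le r_2\}.
\]
Insert these bounds in \eqref{eq:Q}. On $\{|t|\le r_2\}$, use $C_0|ab|\le\delta a^2+(\lambda-1)b^2$. We obtain, for all $t$,
\begin{equation}\label{eq:Qbound}
Q\ge\bigl(\one_{\{|t|\le r_1\}}-3\delta\bigr)(a^2+b^2).
\end{equation}

\emph{Step 2: the arc.} There is $\kappa\ge1$, depending only on $p_0$, such that $\kappa^{-1}|v|^2\le a^2+b^2\le\kappa|v|^2$. Take $\delta=\varepsilon/(6\kappa^2)$. Let $\chi:\R\to[0,1]$ be continuous, supported in the interior of $I'$, and equal to $1$ near $I$. Define
\[
\Psi(x)=\kappa\,\chi(x_1/n)\,\Psi^{G'(x_1/n)}(t(x)).
\]
Its support lies in a band of bounded width about $n\Gamma'$, which embeds in $\Omega_n$ for large $n$. The map $(y,t)\mapsto\chi(y)\Psi^{G'(y)}(t)$ is uniformly continuous. Therefore
\[
D_i^-\Psi(x)=\kappa\,\chi(x_1/n)\,d_i\Psi^p(t(x))+o(1),\qquad p=G'(x_1/n),
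\]
uniformly in $x$. For large $n$, we have $\chi(x_1/n)=1$ and $|t(x)|\le r_1$ on $N_r(\Gamma)$. Now \eqref{eq:Qbound} gives \eqref{eq:field}.
\end{proof}

\subsection{Absence of concentration}
We combine the test field with the lower bounds on the weights that the noise imposes.

\begin{theorem}\label{thm:edge}
Suppose that $\sigma_n\Lambda\to\infty$. Let $\Gamma$ be an oblique arc and $r,T>0$. On $\cG_n$, uniformly over all reconstructions with $\TV_n(u)\le T$,
\[
\sum_{N_r(\Gamma)}|Du|=o(S).
\]
\end{theorem}

\begin{proof}
We may assume $S>0$. Note that $S=O(n)$ and $\sigma\Lambda/M\to\infty$.

If $\mu_1>n^{1/4}$, then $S\ge n$, and \eqref{eq:shift} gives $\|D^2u\|_2^2=o(S)$. Since difference operators are bounded on $\ell^2$, Lemma \ref{lem:slow} applies to $v=Du$ and proves the claim. We assume from now on that $\mu_1\le n^{1/4}$.

\emph{Step 1: the weight $\alpha$ is large.} Test \eqref{eq:opt} with $(\varphi,0)$, where $\varphi$ comes from Lemma \ref{lem:noise}(iii). This gives
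\[
c\sigma\Lambda Z\le\sigma\ip\xi\varphi=\ip{(1+\mu)u-g}\varphi+\alpha\ip\theta{D\varphi}+\mu_1\ip{Du}{D\varphi}\le2\alpha Z+O(n^{5/4}).
\]
As $Z\ge cn^{3/2}$, it follows that $\alpha/M\to\infty$. Lemma \ref{lem:apriori} yields $\|z\|_1\le S$ and $\|w\|_1\le2S$. Since $|z|\le\rho$, it also yields
\begin{equation}\label{eq:angle}
\sum|z||D^-\theta|\le\|z\|_1^{1/2}\Bigl(\sum\rho|D^-\theta|^2\Bigr)^{1/2}\le\sqrt{6M/\alpha}\,S=o(S).
\end{equation}

\emph{Step 2: the field $w$ does not concentrate.} We claim that
\begin{equation}\label{eq:w}
\sum_{N_{r'}(\Gamma')}|w|=o(S)\qquad\text{for every fixed oblique arc $\Gamma'$ and every fixed $r'$.}
\end{equation}
For $\TV$ there is nothing to prove. If $\mu_2>n^{1/4}$, then $S\ge n$ and \eqref{eq:shift} gives $\|D^2w\|_2^2=o(S)$, so Lemma \ref{lem:slow} applies.

If $\mu_2\le n^{1/4}$, test \eqref{eq:opt} with $(\varphi,D\varphi)$, which is admissible for both $\TGV^2$ and $\ICTV$. The term containing $\alpha$ vanishes. We have $\|AD\varphi\|_1\le8Z$. The two new terms containing $\mu_1,\mu_2$ are $O(n^{1/4}\|w\|_1)$, because $\|\varphi\|_\infty\le1$. Hence
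\[
c\sigma\Lambda Z\le8\beta Z+O(n^{5/4}),
\]
and $\beta/M\to\infty$. Letting $n\to\infty$ and then $R\to\infty$ in \eqref{eq:Aw} gives $\|Aw\|_1=o(S)$. Now \eqref{eq:SV} and Lemma \ref{lem:slow} prove \eqref{eq:w}.

\emph{Step 3: the field $z$ does not concentrate.} Write $v^\perp=(-v_2,v_1)$ and $\curl v=D_1v_2-D_2v_1$. Since $\curl Du=0$, summation by parts gives, for every scalar $\phi$,
\[
-\sum\phi\curl w=\sum\phi\curl z=\sum z^\perp\cdot D^-\phi.
\]
Fix $\varepsilon>0$, take $\Psi$ from Lemma \ref{lem:field}, and put $\phi=\theta^\perp\cdot\Psi$. Then
\[
D_i^-\phi(x)=\theta^\perp(x)\cdot D_i^-\Psi(x)+D_i^-\theta^\perp(x)\cdot\Psi(x-e_i).
\]
Use $z^\perp=\rho\theta^\perp$, and apply \eqref{eq:field} with $v=\theta^\perp(x)$. We obtain
\[
\sum_{N_r(\Gamma)}\rho|\theta|^2\le\varepsilon\sum\rho|\theta|^2+C'\sum|z||D^-\theta|+C'\sum_{N_{r'}(\Gamma')}|\curl w|.
\]
The last two terms are $o(S)$, by \eqref{eq:angle} and by \eqref{eq:w} with radius $r'+1$. Moreover, $\rho|\theta|^2\le|z|\le\rho|\theta|^2+1/\gamma_1$. The sum of $1/\gamma_1$ over $N_r(\Gamma)$ is $O(1/\gamma)$, which is $o(S)$. Hence $\sum_{N_r(\Gamma)}|z|\le\varepsilon S+o(S)$. Since $\varepsilon$ is arbitrary and $Du=z+w$, the theorem follows from \eqref{eq:w}.
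\end{proof}

\begin{remark}
For the unsmoothed models, the noise served only to show that $\alpha/M$ and $\beta/M$ tend to infinity. The conclusion therefore holds for arbitrary data $f$ whenever $\min\{\alpha,\beta\}/\|f\|_\infty\to\infty$.
\end{remark}

\section{Learning above the threshold}\label{sec:learning}

We first identify what the cost measures at high resolution. In the formula below, the oblique edges enter only through a term that does not depend on $u$.

\begin{theorem}\label{thm:blind}
Suppose that $\sigma_n\Lambda\to\infty$, and let $T>0$. On $\cG_n$, uniformly over $u=0$ and all reconstructions with $\TV_n(u)\le T$,
\begin{equation}\label{eq:blind}
F(u)=H(Du-\Pi\omega')+\frac1n\|\Pi\omega\|_1+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Choose a finite union $\Gamma$ of oblique arcs with $|\omega|(\T\setminus\Gamma)\le\varepsilon$, and let $N=N_3(\Gamma)$. Then
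\[
\sum_{\Omega_n\setminus N}|\Pi\omega|\le2\varepsilon n,\qquad \sum_N|\Pi\omega'|=o(n),\qquad \sum_N|Du|=o(n).
\]
The first bound follows from \eqref{eq:Pi} and the locality of $\Pi$. So does the second, since the $|\omega'|$-measure of the $6/n$-neighbourhood of $\Gamma$ tends to $|\omega'|(\Gamma)=0$. The third is Theorem \ref{thm:edge}.

Recall that $Dg=\Pi\omega+\Pi\omega'$. On $N$, replacing the Huber function by the norm changes a sum by $O(\#N/n)=O(1)$. Thus the contribution of $N$ to either side of \eqref{eq:blind} is $n^{-1}\sum_N|\Pi\omega|+o(1)$. Outside $N$, the contributions differ by at most $4\varepsilon$, since the Huber function is $1$-Lipschitz. Let $\varepsilon\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:flat}
Suppose that $\sigma_n(\log n)^{3/4}\to\infty$. The following hold on the events $\cG_n$, for each of $\TV$, $\TGV^2$ and $\ICTV$.
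\begin{enumerate}
\item[(i)] Let $m=|\omega'|(\T)$. Uniformly in $\gamma,\eta\in[1,\infty]$ and $\mu\in[0,1]$, every learned reconstruction satisfies
\[
\TV_n(u)\le4m+2\sqrt m+o(1).
\]
In particular, if $f_0$ is an oblique cartoon, then
\[
\TV_n(u)=o(1),\qquad \inf_{\alpha,\beta\ge0}F(u_{\alpha,\beta})=\TV_n(g)+o(1).
\]
\item[(ii)] Let $f_0$ be the indicator of a polygon all of whose sides are oblique. Let the model be unsmoothed and $\eta=\infty$. For all large $n$, the learning problem has a solution, and $(\alpha,\beta)$ is optimal if and only if $u_{\alpha,\beta}$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:large}, a learned reconstruction satisfies $F(u)\le F(0)+\delta_n=O(1)$. Then \eqref{eq:H} bounds $\TV_n(u)$ by a constant $T$. Applying Theorem \ref{thm:blind} to $u$ and to $0$ gives
\[
H(Du-\Pi\omega')\le H(\Pi\omega')+o(1)\le2m+o(1).
\]
By \eqref{eq:H}, $\|Du-\Pi\omega'\|_1/n\le2m+2\sqrt m+o(1)$. Adding $\|\Pi\omega'\|_1/n\le2m$ proves the first bound. If $m=0$, then $\Pi\omega=Dg$. The formula for the infimum follows by applying \eqref{eq:blind} to a reconstruction that is optimal up to $1/n$.

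(ii) The boundary $\Gamma$ of the polygon is a finite union of oblique arcs, and $Dg$ vanishes outside $N=N_3(\Gamma)$. If $\|Du\|_1>2\|Dg\|_1$, then $F(u)>F(0)$ by the triangle inequality. Otherwise Theorem \ref{thm:edge} applies with $S=\|Du\|_1$. For large $n$ it gives $\sum_N|Du|\le\frac14\|Du\|_1$, and so
\[
nF(u)\ge\|Dg\|_1+\|Du\|_1-2\sum_N|Du|\ge nF(0)+\tfrac12\|Du\|_1.
\]
Every nonconstant reconstruction thus costs strictly more than a constant one. Constant reconstructions exist by Lemma \ref{lem:large}.
\end{proof}

\begin{remark}
By Poincar\'e's inequality, the learned reconstructions of an oblique cartoon satisfy $n^{-2}\|u-\bar u\|_1\to0$. They are flat in $L^1$ as well, and do not approach any nonconstant $f_0$. The batch learning of \cite[Section 5.2]{DSV} does not help: for a fixed finite set of oblique cartoons, the proof of (i) applies to the sum of the costs.
\end{remark}

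\section{Sharpness}\label{sec:sharp}

We now show that the failure disappears if the noise is lowered, if the edge is turned into one of the three excluded directions, or if the cost is weakened. Throughout this section the model is unsmoothed, and the regulariser is any of the three.

In each case it suffices to exhibit one good pair of weights. We always take $\beta=C_n\alpha$. By Lemma \ref{lem:large}, the reconstruction then satisfies $\bar u=\bar f$ and
\begin{equation}\label{eq:VI}
\ip{f-u}{u_0-u}\le\alpha\bigl(\cR(u_0)-\cR(u)\bigr)\qquad\text{for all }u_0.
\end{equation}
We write $\cR(u)=\|z\|_1$, where $z=Du-c$ and $c$ is constant. The first estimate is the usual basic inequality for $\TV$ denoising, as in \cite{HR}.

\begin{lemma}\label{lem:basic}
Suppose that $\sigma\Lambda/\alpha\to0$. On $\cG_n$,
\[
\|z\|_1\le\|Dg\|_1+o(n),\qquad \|u-g\|_2^2=O(\alpha n),\qquad |c|=O(1/n).
\]
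\end{lemma}

\begin{proof}
Put $v=u-g$, so that $\bar v=\sigma\bar\xi$. Taking $u_0=g$ in \eqref{eq:VI} gives
\[
\|v\|_2^2+\alpha\|z\|_1\le\alpha\|Dg\|_1+\sigma\ip\xi v.
\]
By Lemma \ref{lem:noise} and \eqref{eq:const},
\[
\sigma\ip\xi v\le C\sigma\Lambda\bigl(2\|z\|_1+\|Dg\|_1\bigr)+\sigma^2\log n=o(\alpha)(\|z\|_1+n).
\]
This proves the first two bounds. The third follows from \eqref{eq:const}.
\end{proof}

\subsection{Low noise}

\begin{theorem}\label{thm:low}
Let $f_0$ be a cartoon, and suppose that $\sigma_n(\log n)^{3/4}\to0$. On $\cG_n$, every learned unsmoothed reconstruction satisfies $\TV_n(u-g)=o(1)$.
\end{theorem}

\begin{proof}
Take $\alpha=\sqrt{\sigma\Lambda}$ and put $v=u-g$. Since $\alpha\to0$, Lemma \ref{lem:basic} gives $\|v\|_2^2=o(n)$. Fix $\varepsilon>0$. Choose a finite union $\Gamma$ of compact $C^1$ arcs with $|\df|(\T\setminus\Gamma)\le\varepsilon$, and let $N=N_3(\Gamma)$. As $z-Dg=Dv-c$ and $\#N=O(n)$,
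\begin{equation}\label{eq:layer}
\sum_N|z-Dg|\le C\sqrt{\#N}\,\|v\|_2+\#N\,|c|=o(n).
\end{equation}
Combining this with $\|z\|_1\le\|Dg\|_1+o(n)$, we find
\[
\sum_{\Omega_n\setminus N}|z|\le\sum_{\Omega_n\setminus N}|Dg|+o(n)\le2\varepsilon n+o(n).
\]
Hence $\|Dv-c\|_1\le4\varepsilon n+o(n)$. By \eqref{eq:const}, and since $\varepsilon$ is arbitrary, $\|Dv\|_1=o(n)$. The infimum of $F$ therefore tends to zero, and \eqref{eq:H} gives the claim for every learned reconstruction.
\end{proof}

\subsection{The exceptional directions}

\begin{theorem}\label{thm:stripe}
Let $k\in\{(1,0),(0,1),(1,1)\}$, and let $f_0$ be the indicator of the stripe $\{y: k\cdot y\bmod1\in(0,\frac12)\}$. Let $n$ be even and $\sigma_n\le1$. With probability tending to one, every learned unsmoothed reconstruction satisfies $\TV_n(u-g)=o(1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a dual field.} The image $g$ depends only on $i=k\cdot x$, and $Dg=(g(i+1)-g(i))k$. For the two coordinate directions, the increments are positive at $i=-1$ and negative at $i=n/2-1$. For $k=(1,1)$, they are positive at $i=-2,-1$ and negative at $i=n/2-2,n/2-1$; here $g=1/2$ at $i=-1$ and $i=n/2-1$. All other increments vanish.

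Let $N=\{Dg\ne0\}$. Define $s(i)$ as the sign of the increment on $N$, and by linear interpolation elsewhere. Put $\nu=k/|k|$ and $\theta_0=s\nu$. Then
\[
\theta_0\cdot Dg=|Dg|,\qquad \sum\theta_0=0,\qquad 1-|\theta_0|\ge4/n\ \text{ outside }N.
\]
Moreover, $D^*\theta_0=|k|(s(i-1)-s(i))=\lambda(g-\frac12)$. Here $\lambda=8/n$ for the coordinate directions, and $\lambda=8\sqrt2/(n-2)$ for the diagonal.

Take $\alpha=n^{19/20}$, and put $u_0=g-\alpha D^*\theta_0$ and $v=u-u_0$. Then $Du_0=(1-\alpha\lambda)Dg$ with $\alpha\lambda\to0$. For large $n$, we therefore have $\cR(u_0)\le\|Du_0\|_1=\ip{\theta_0}{Du_0}$. Since $f-u=\sigma\xi+\alpha D^*\theta_0-v$, inequality \eqref{eq:VI} gives
\begin{equation}\label{eq:breg}
\|v\|_2^2+\alpha B\le\sigma\ip\xi v,\qquad B:=\sum(|z|-\theta_0\cdot z)\ge0.
\end{equation}
By Lemma \ref{lem:basic} and \eqref{eq:const}, $\|z\|_1$ and $\|Dv\|_1$ are $O(n)$.

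\emph{Step 2: the noise term.} Choose a basis $\tau,e$ of $\Z^2$ with $k\cdot\tau=0$ and $e\in\{e_1,e_2\}$. Write $D_\tau$ and $D_e$ for the corresponding forward differences. Pointwise,
\[
|\nu^\perp\cdot z|^2\le2|z|\bigl(|z|-|\nu\cdot z|\bigr)\le2|z|\bigl(|z|-\theta_0\cdot z\bigr).
\]
Since $D_\tau u_0=0$, it follows from \eqref{eq:const} and the Cauchy--Schwarz inequality that
\[
\|D_\tau v\|_1=|k|\,\|\nu^\perp\cdot Du\|_1\le2|k|\,\|\nu^\perp\cdot z\|_1=O(\sqrt{nB}).
\]

Let $P$ average over $\ell=\lceil n^{2/3}\rceil$ consecutive shifts by $\tau$, and let $P'$ average over $b=\lceil n^{1/2}\rceil$ consecutive shifts by $e$, both starting at zero. Decompose $v=(I-P)v+P(I-P')v+PP'v$. The operator $I-P$ is $D_\tau$ composed with a combination of at most $\ell$ shifts, with coefficients bounded by one. The analogous statement holds for $I-P'$. Hence
\[
\ip\xi v=\ip{\zeta_1}{D_\tau v}+\ip{\zeta_2}{D_ev}+\ip{\zeta_3}v,
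\]
where the $\zeta_j$ are centred Gaussian fields with pointwise variances at most $\ell$, $b/\ell$ and $1/(\ell b)$, respectively. With probability tending to one, all their values are within $3\sqrt{\log n}$ standard deviations of zero. On the intersection of this event with $\cG_n$, \eqref{eq:breg} becomes
\[
\|v\|_2^2+\alpha B\le C\sqrt{\log n}\,\bigl(n^{5/6}\sqrt B+n^{11/12}+n^{5/12}\|v\|_2\bigr).
\]
Young's inequality gives $\|v\|_2^2+\alpha B=O(n^{11/12}\log n)$. Thus $\|v\|_2^2=o(n)$ and $B=o(1)$.

\emph{Step 3: conclusion.} Outside $N$ we have $Du_0=0$ and $\sum_{\Omega_n\setminus N}|z|\le nB/4=o(n)$. As in \eqref{eq:layer}, $\sum_N|z-Du_0|=o(n)$. Hence $\|Dv-c\|_1=o(n)$, and $\|Dv\|_1=o(n)$ by \eqref{eq:const}. Also $\|Du_0-Dg\|_1=o(n)$. The infimum of $F$ therefore tends to zero, and we conclude by \eqref{eq:H}.
\end{proof}

\subsection{Costs of lower order}
For $0<s\le1$, consider the discrete Besov $B^s_{1,\infty}$ seminorm of the error,
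\[
F_s(u)=\max_{k\in\Omega_n\setminus\{0\}}\Bigl(\frac n{|k|}\Bigr)^s\,\frac{\|v(\cdot+k)-v\|_1}{n^2},\qquad v=u-g,
\]
where $|k|$ is the distance to the origin in $\Omega_n$. This cost is convex, and $F_1(u)$ is comparable to $\TV_n(u-g)$ up to absolute constants.

\begin{theorem}\label{thm:weak}
Let $f_0\in BV(\T)$ take values in $[0,1]$, and let $\sigma_n\le1$. Replace $F$ by $F_s$ with $0<s<1$, or by the $L^2$ cost $n^{-2}\|u-g\|_2^2$. On $\cG_n$, the optimal value for the unsmoothed model tends to zero, and every learned reconstruction satisfies $n^{-2}\|u-g\|_1=o(1)$.
\end{theorem}

\begin{proof}
Take $\alpha=\log n$ and $v=u-g$. By Lemma \ref{lem:basic}, $n^{-2}\|v\|_2^2=O(n^{-1}\log n)$ and $\TV_n(v)=O(1)$. This settles the $L^2$ cost. Since $\|v(\cdot+k)-v\|_1\le2\min\{\|v\|_1,|k|\,\|Dv\|_1\}$, we also have
\[
F_s(u)\le2\bigl(n^{-2}\|v\|_1\bigr)^{1-s}\,\TV_n(v)^s=o(1).
\]
For any unsmoothed reconstruction, averaging over $k$ gives $n^{-2}\|v-\bar v\|_1\le F_s(u)$, while $\bar v=\sigma\bar\xi=o(1)$. The claim for learned reconstructions follows.
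\end{proof}

\section*{Conclusion and Outlook}
For oblique cartoons and unsmoothed forward-difference models, learning with the total variation cost recovers the image when $\sigma_n\ll(\log n)^{-3/4}$ and erases it when $\sigma_n\gg(\log n)^{-3/4}$. Neither the second-order regularisers nor the Huber and elliptic smoothing of \cite{DSV} prevent the collapse. For the unsmoothed models, lowering the order of the cost by any amount does prevent it.

These results are asymptotic, and the threshold decays very slowly. They make no quantitative prediction at the resolutions used in \cite{DSV}, and do not contradict the experiments there. We have not treated the critical window $\sigma_n\asymp(\log n)^{-3/4}$ or non-periodic boundary conditions. Lemma \ref{lem:field} also uses the forward-difference stencil. It remains open whether discretisations designed to keep edges sharp \cite{Con,HB} make the total variation cost consistent at a fixed noise level when $\mu=0$.

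\end{document}
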